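\documentclass[11pt,onecolumn]{article}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fun}{\mathcal{F}}
\newcommand{\Sc}{\bar{S}}
\newcommand{\Jc}{\bar{J}}
\newcommand{\D}{[-d,d]^n}
\newcommand{\xmin}{x^{\star}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Sparse learning with concave regularization:\\
global optimality from $k\log n$ bounded measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
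\maketitle

\begin{abstract}
Concave regularizers can identify the support of a sparse vector when Lasso cannot. For the box-constrained estimator MCPS$^2$, Cerone, Fosson, Regruto and Salam proved that a relaxed irrepresentable condition and a restricted eigenvalue condition yield a local minimum with the right support. We prove a global result for matrices with independent bounded rows, with possibly correlated entries. For a $k$-sparse vector of length $n$ with random signs, the relaxed condition on the covariance is the sharp threshold for the unique global minimizer to have the right support and signs, and $O(k\log n)$ measurements suffice. This order is optimal. It lies below the reach of earlier global results, because the eigenvalue conditions that they use can fail at this size. With a flattened penalty, neither random signs nor any irrepresentable condition is needed. We also show how to compute the global minimizer with $O(\log k)$ convex programs.
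\end{abstract}

\section{Introduction}\label{sec:in}
Many problems in system identification and signal processing ask which few of $n$ candidate parameters explain $m<n$ linear measurements. An estimator that finds these $k$ parameters is said to have variable-selection consistency (VSC). In applications, the sensing matrix is often structured. Typical cases are random samples of a Fourier, cosine or Walsh transform, whose rows are independent and bounded, but whose entries are strongly dependent; see \cite{fou13}.

The VSC of Lasso \cite{tib96} is governed by the irrepresentable condition \cite{zha06}. Cerone, Fosson, Regruto and Salam \cite{cer25} study MCPS$^2$, which combines the minimax concave penalty \cite{zha10} with a box constraint. Their main theorem provides a local minimizer with the right support, under a relaxed irrepresentable condition and a restricted eigenvalue condition. They leave open the search for conditions that are provable for matrix ensembles, and for methods that reach the global minimum.

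Stronger conclusions are known for concave penalties when the matrix is well conditioned on all sparse vectors. Global minimizers are treated in \cite{zha12,car20} under sparse eigenvalue conditions. Uniqueness of the stationary point in an $\ell_1$ ball is proved in \cite{loh17} under restricted strong convexity, and the VSC of suitable local solutions in \cite{fen19} under a restricted eigenvalue condition. For bounded rows, such hypotheses are verified through restricted isometry estimates. These take $O(k\log^2k\log n)$ measurements \cite{hav17,bru21}, recently reduced to $O(k\log k\log(n/k))$ for Fourier and Walsh matrices \cite{bur26}. For Walsh matrices, the last order cannot be improved \cite{bla19}. In contrast, $\ell_1$ minimization recovers a fixed vector from $O(k\log n)$ measurements \cite{can11,kue14}. That theory uses a dual certificate, which proves global optimality only because the problem is convex.

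Our aim is to close this gap. The main result, Theorem \ref{th:main}, states that with $m=O(k\log n)$ the local minimizer of \cite{cer25} is the unique global minimizer, for random signs, in the whole range of the relaxed irrepresentable condition. Beyond that range, no stationary point has the right signs. No eigenvalue or irrepresentable condition is assumed on the sampled matrix. For Walsh matrices with $k=\sqrt n$, the result saves a factor $\log n$ over any approach through sparse eigenvalues. The proof has two parts. First, thanks to the box, it is enough to control the error on one fixed set of coordinates. Second, a new inequality for products of an $\ell_1$ class and an $\ell_2$ class gives this control with a single logarithm.

Sec.~\ref{sec:ps} states the problem, and Sec.~\ref{sec:loc} reviews the local result. Sec.~\ref{sec:glob} contains the global analysis and a discussion of its optimality. Sec.~\ref{sec:alg} deals with computation, and Sec.~\ref{sec:con} concludes.

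\section{Problem statement and background}\label{sec:ps}
We observe
\begin{equation}
y=A\xtrue+\eta,\qquad A\in\R^{m,n},
\end{equation}
where $\xtrue$ has support $S$, with $1\le|S|=k<n$. We write $\Jc$ for the complement of an index set $J$, and $h_J$, $A_J$ for the entries and columns indexed by $J$. Matrix norms are induced norms, so that $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. Throughout, $\varepsilon\in(0,1)$ is a failure probability, and
$$L:=\log(2n/\varepsilon),\qquad G:=A_S^\top A_S,\qquad A_S^\dagger:=G^{-1}A_S^\top,\qquad s:=\si(\xtrue_S).$$

\begin{assumption}\label{ass:box}
A number $d>0$ with $\|\xtrue\|_\infty\le d$ is known. We set $\mu:=\min_{i\in S}|\xtrue_i|/d$.
\end{assumption}

The probabilistic results use the following model, in which $S$ is fixed before $A$ is drawn.

\begin{assumption}\label{ass:rows}
The rows of $\sqrt m A$ are independent copies of a random vector $a$, and $\Sigma:=\E aa^\top$ is invertible. For some $K\geq1$,
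$$\|a\|_\infty\le K\ \text{ a.s.},\qquad \|\Sigma\|_\infty,\ \|\Sigma^{-1}\|_\infty,\ \|(\Sigma_{SS})^{-1}\|_\infty\le K.$$
\end{assumption}

This covers all real bounded orthonormal systems, for which $\Sigma=I$. It also covers correlated models that violate the irrepresentable condition of Lasso; see Remark \ref{rem:relax}.

For $0<b\le d$ and $\la>0$, we consider
\begin{equation}\label{prob}
\min_{x\in\D}\fun_b(x):=\frac12\|y-Ax\|_2^2+\la\sum_{i=1}^n\rho_b(x_i),\qquad
\rho_b(t):=\begin{cases}b|t|-t^2/2,&|t|\le b,\\ b^2/2,&|t|>b.\end{cases}
\end{equation}
MCPS$^2$ is the case $b=d$, for which we write $\fun:=\fun_d$. When $b<d$, we call the penalty flattened.

Two conditions on $A$ are used in \cite{cer25}. The irrepresentable condition $(\omega,S)$-IRR is $\|A_S^\dagger A_{\Sc}\|_1<1/\omega$; the usual requirement for Lasso is $\omega\ge1$. The restricted eigenvalue condition $(\alpha,\phi,S)$-RE is $\|Ah\|_2^2\ge\phi\|h\|_2^2$ whenever $\|h_{\Sc}\|_1\le\alpha\|h_S\|_1$. We work with a common weakening of the two.

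\begin{definition}{\bf Anchored eigenvalue condition (AE).}
Given $\phi,\delta>0$, the matrix $A$ satisfies $(\phi,\delta,J)$-AE if
\begin{equation}\label{ae}
\|h_J\|_2^2\le\phi^{-1}\|Ah\|_2^2+\delta\|h\|_\infty\|h_{\Jc}\|_1\qquad\text{for all }h\in\R^n.
\end{equation}
It satisfies strong $(\phi,\delta,J)$-AE if, in addition,
\begin{equation}\label{sae}
\|h_J\|_2^2\le\phi^{-1}\|Ah\|_2^2+\delta\|h_{\Jc}\|_2^2\qquad\text{whenever }\|h_{\Jc}\|_0\le|J|/\delta.
\end{equation}
\end{definition}

Condition $(\alpha,\phi,S)$-RE implies $(\phi,1/\alpha,S)$-AE, because outside its cone $\|h_S\|_2^2\le\|h\|_\infty\|h_{\Sc}\|_1/\alpha$. Condition $(\omega,S)$-IRR implies $(\phi,1/\omega,S)$-AE for some $\phi>0$: multiply $h_S=A_S^\dagger Ah-A_S^\dagger A_{\Sc}h_{\Sc}$ by $h_S^\top$, and use the H\"older and Young inequalities. Unlike a sparse eigenvalue condition, AE allows very sparse vectors in the kernel of $A$, as long as they have little mass on $J$.

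\section{Local minimum under the relaxed irrepresentable condition}\label{sec:loc}
The material in this section is essentially known. Given $\xmin\in\D$, let $c:=A^\top(y-A\xmin)$. Since $\rho_b(t)+t^2/2$ is convex, the first-order necessary conditions for \eqref{prob} can be written as
\begin{equation}\label{stat}
\la\rho_b(t)-\la\rho_b(\xmin_i)\ge c_i(t-\xmin_i)-\frac\la2(t-\xmin_i)^2\qquad\text{for all }i\text{ and all }|t|\le d.
\end{equation}
We call $\xmin$ stationary if \eqref{stat} holds. For $\xmin_i=0$, this is equivalent to $|c_i|\le\la b$. For $\xmin_i\ne0$, it holds if $c_i=\la\rho_b'(\xmin_i)$. We also record the identity
\begin{equation}\label{expand}
\fun_b(\xmin+h)-\fun_b(\xmin)=\frac12\|Ah\|_2^2+\sum_i\big[\la\rho_b(\xmin_i+h_i)-\la\rho_b(\xmin_i)-c_ih_i\big].
\end{equation}
For MCPS$^2$, solving $c_S=\la(ds-\xmin_S)$ gives the candidate of \cite{cer25}:
\begin{equation}\label{cand}
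\xmin_S=\xtrue_S+(G-\la I)^{-1}(A_S^\top\eta-\la d\,v),\qquad \xmin_{\Sc}=0,\qquad v:=s-\xtrue_S/d.
\end{equation}
The relaxation comes from $\|v\|_\infty=1-\mu$, whereas Lasso has $s$ in place of $v$.

\begin{proposition}[cf.\ {\cite[Theorem 1]{lv09}}]\label{pr:loc}
Let $\xmin$ be a stationary point of $\fun$ supported on $S$. If $G\succ\la I$ and $\|c_{\Sc}\|_\infty<\la d$, then $\xmin$ is a strict local minimizer.
\end{proposition}
\begin{proof}
By \eqref{stat} on $S$, the difference \eqref{expand} is at least
$$\tfrac12\|Ah\|_2^2-\tfrac\la2\|h\|_2^2+(\la d-\|c_{\Sc}\|_\infty)\|h_{\Sc}\|_1.$$
The quadratic part equals $\frac12h_S^\top(G-\la I)h_S+O(\|h\|_2\|h_{\Sc}\|_1)$. Hence the sum is positive for small $h\ne0$.
\end{proof}

In \cite[Theorem 1]{cer25}, RE with $\phi>\la$ gives the first inequality in Proposition \ref{pr:loc}. The second follows from IRR and a condition that reduces to $\omega>1-\mu$ for $\eta=0$ and $\la\to0$.

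These hypotheses do not imply global optimality. Take $d=1$, $\eta=0$,
$$A=\begin{pmatrix}1&0&0.4\\0&1&0.4\end{pmatrix},\qquad \xtrue=(0.4,\,0.4,\,0)^\top.$$
Then IRR holds with $\omega=1$, and RE holds with $\alpha=1$ and some $\phi>0$. Yet $\fun(\xmin)=0.64\la+O(\la^2)$, while $\fun(0,0,1)=0.5\la$.

\section{Global minimum under the relaxed irrepresentable condition}\label{sec:glob}
We first derive global optimality from AE. We then prove AE for bounded measurements, and combine the two results.

\subsection{Deterministic condition}
\begin{theorem}\label{th:det}
Let $\xmin$ be a stationary point of $\fun_b$ with support contained in $J$. Suppose that $A$ satisfies $(\phi,\delta,J)$-AE with $\phi>\la$, and that
$$\kappa:=\frac{b^2}{2d^2}-\delta-\frac{\|c_{\Jc}\|_\infty}{\la d}>0.$$
Then $\xmin$ is the unique global minimizer of \eqref{prob}. Moreover, if $\xmin+h\in\D$,
\begin{equation}\label{growth}
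\fun_b(\xmin+h)-\fun_b(\xmin)\ge\frac12\Big(1-\frac\la\phi\Big)\|Ah\|_2^2+\kappa\la d\|h_{\Jc}\|_1.
\end{equation}
\end{theorem}
\begin{proof}
Concavity on $[0,d]$ gives $\rho_b(t)\ge\frac{b^2}{2d}|t|$ for $|t|\le d$. We use this on $\Jc$, and \eqref{stat} on $J$. Then \eqref{expand} is at least
$$\frac12\|Ah\|_2^2-\frac\la2\|h_J\|_2^2+\Big(\frac{\la b^2}{2d}-\|c_{\Jc}\|_\infty\Big)\|h_{\Jc}\|_1.$$
Since $\|h\|_\infty\le2d$, \eqref{ae} yields \eqref{growth}. If the right side of \eqref{growth} vanishes, then $Ah=0$ and $h_{\Jc}=0$, so $h_J=0$ by \eqref{ae}.
\end{proof}

\begin{remark}
The global criterion in \cite[Proposition 1]{cer25} requires $\la$ of order $\phi/\sqrt k$ or smaller, while Theorem \ref{th:det} allows every $\la<\phi$. For MCPS$^2$, the bound $\la d/2$ on $c_{\Jc}$ cannot be raised. Indeed, let $A=\mathrm{diag}(1,t)$, $J=\{1\}$ and $y=(d,\theta\la d/t)^\top$, with $1/2<\theta<1$. Then AE holds with $\phi=1$ and any $\delta$, and $(d,0)$ is stationary, but $\fun(d,d)<\fun(d,0)$ for small $t>0$. To cover correlations up to $\la d$, we will take $J$ larger than $S$.
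\end{remark}

\subsection{Bounded measurements}
The next lemma is the key estimate. Its proof draws on three known ideas: coding linear functions by perceptron updates \cite{zha02}, splitting them into level sets \cite{bou14,hav17}, and subtracting a quadratic offset \cite{lia15}. A descent construction, of entropic type, also underlies \cite{bur26}. Here we code only the $\ell_2$ factor. The $\ell_1$ factor is handled by one potential shared by all the levels, so that $\log n$ and $\log m$ are added rather than multiplied.

We use Maurey's convex infimum convolution inequality \cite{mau91}, combined with Jensen's inequality. It states that, for $\xi$ uniform on $\{-1,1\}^N$ and $\varphi:\R^N\to\R$ convex,
\begin{equation}\label{maurey}
\E\exp\Big(\min_{\zeta\in\R^N}\big\{\varphi(\zeta)+\tfrac1{16}\|\zeta-\xi\|_2^2\big\}\Big)\le\exp\big(\E\varphi(\xi)\big).
\end{equation}
Below, $C_0$ denotes an absolute constant, which may change between statements.

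\begin{lemma}\label{lem:key}
Let $p_l\in\R^n$ and $w_l\in\R^q$ satisfy $\|p_l\|_\infty\le1$ and $\|w_l\|_2\le1$, for $l=1,\dots,m$. Write $f_l:=p_l^\top h$ and $g_l:=w_l^\top u$. Let $\tau\in(0,1]$, and let $\xi$ be uniform on $\{-1,1\}^m$. With probability at least $1-\varepsilon$, for all $\|h\|_1\le1$ and $\|u\|_2\le1$,
$$\sum_{l}\xi_lf_lg_l\le\tau\sum_l(f_l^2+g_l^2)+\frac{C_0}{\tau^3}\log\frac{2nm}\varepsilon.$$
\end{lemma}
\begin{proof}
\emph{Step 1: coding.} Let $t_0$ be the least positive integer with $m4^{-t_0}\le1$, and put $\epsilon_t:=\tau2^{-t}/3$. Given $u$, start from $\hat u=0$ and run stages $t=1,\dots,t_0$. In stage $t$, as long as some $l$ has $|w_l^\top(u-\hat u)|>\epsilon_t$, take the least such $l$ and add $\epsilon_t\,\si(w_l^\top(u-\hat u))\,w_l$ to $\hat u$. Each update lowers $\|u-\hat u\|_2^2$ by at least $\epsilon_t^2$. If stage $t$ has $N_t$ updates, we therefore have $\sum_tN_t4^{-t}\le9/\tau^2$.

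Record each update by its signed index, and the end of each stage by a separator. The alphabet has $2m+1$ symbols. Let $\pi_t$ be the word and $\hat u_t$ the vector obtained at the end of stage $t$. The length of the word is $|\pi_t|=t+N_1+\dots+N_t$, whence
\begin{equation}\label{budget}
\sum_t4^{-t}|\pi_t|\le\frac49+\frac43\cdot\frac9{\tau^2}\le\frac{13}{\tau^2}.
\end{equation}

\emph{Step 2: level sets.} Define the disjoint sets
$$I_t:=\{l\notin I_1\cup\dots\cup I_{t-1}:\ |w_l^\top\hat u_t|>2^{-t}\}.$$
Put $\hat g_l:=w_l^\top\hat u_t$ for $l\in I_t$, and $\hat g_l:=0$ if $l$ belongs to no $I_t$. The word $\pi_t$ alone determines $I_1,\dots,I_t$ and the values of $\hat g$ on these sets.

If $l\in I_t$, then $|g_l-\hat g_l|\le\epsilon_t$ and $\frac232^{-t}\le|g_l|\le\frac832^{-t}$. The upper bound holds because $l$ was not selected at stage $t-1$, or because $|g_l|\le1$ when $t=1$. If $l$ belongs to no $I_t$, then $|g_l|\le\frac432^{-t_0}$. It follows that
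\begin{equation}\label{levels}
|\hat g_l|\le3\cdot2^{-t}\ \text{ on }I_t,\qquad \|\hat g\|_2^2\le\frac94\|g\|_2^2,\qquad\|g-\hat g\|_2^2\le\frac{\tau^2}4\|g\|_2^2+2.
\end{equation}

\emph{Step 3: potential.} For $V\in\R^n$, let
$$\Phi(V):=\frac2\tau\log\sum_{j=1}^n2\cosh(\tau V_j/2).$$
This function is convex, $\Phi(V)\ge\|V\|_\infty$, and $\Phi(0)=\frac2\tau\log(2n)$. We attach a vector $V_\pi$ to each word $\pi$ that occurs as $\pi_t$ for some $u$ and $t$, starting from $V_\emptyset=0$. Let $\pi^-$ be the prefix of $\pi$ made of the first $t-1$ stages. For $\zeta\in\R^{I_t}$, set
$$\varphi_\pi(\zeta):=\Phi\Big(V_{\pi^-}+\sum_{l\in I_t}\zeta_l\hat g_lp_l\Big),\qquad
Q_\pi:=\min_\zeta\Big\{\varphi_\pi(\zeta)+\frac{9\cdot4^{-t}}{2\tau}\|\zeta-\xi_{I_t}\|_2^2\Big\}.$$
Let $\zeta^\pi$ be the minimizer, and $V_\pi:=V_{\pi^-}+\sum_{l\in I_t}\zeta^\pi_l\hat g_lp_l$.

Fix $\pi$. By induction, $V_{\pi^-}$ depends only on the signs in $I_1\cup\dots\cup I_{t-1}$, so it is independent of $\xi_{I_t}$. Conditionally on $V_{\pi^-}$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
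$$\E\varphi_\pi(\xi_{I_t})\le\Phi(V_{\pi^-})+\frac\tau4\|\hat g_{I_t}\|_2^2.$$
We apply \eqref{maurey} to $\frac{\tau4^t}{72}\varphi_\pi$ and use Markov's inequality. Except with probability $\varepsilon(4m+2)^{-|\pi|}$,
\begin{equation}\label{node}
Q_\pi\le\Phi(V_{\pi^-})+\frac\tau4\|\hat g_{I_t}\|_2^2+\frac{72\cdot4^{-t}}\tau\Big(|\pi|\log(4m+2)+\log\frac1\varepsilon\Big).
\end{equation}
The sum of $(4m+2)^{-|\pi|}$ over all non-empty words is $1$. Hence \eqref{node} holds for all $\pi$ with probability at least $1-\varepsilon$.

\emph{Step 4: conclusion.} On this event, take any $u$, with words $\pi_1,\dots,\pi_{t_0}$, and let $V:=V_{\pi_{t_0}}$. Put $z_l:=(\xi_l-\zeta_l^{\pi_t})\hat g_l$ on $I_t$, and $z_l:=0$ outside all the $I_t$. By \eqref{levels}, $Q_{\pi_t}\ge\Phi(V_{\pi_t})+\frac1{2\tau}\|z_{I_t}\|_2^2$. When we sum \eqref{node} over $t$, the potential telescopes, and \eqref{budget} gives
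$$\|V\|_\infty+\frac{\|z\|_2^2}{2\tau}\le\frac\tau4\|\hat g\|_2^2+\frac2\tau\log(2n)+\frac{936}{\tau^3}\log(4m+2)+\frac{24}\tau\log\frac1\varepsilon.$$
For $\|h\|_1\le1$,
\begin{align*}
\sum_l\xi_lf_lg_l&=h^\top V+f^\top z+\sum_l\xi_lf_l(g_l-\hat g_l)\\
&\le\|V\|_\infty+\frac{\|z\|_2^2}{2\tau}+\frac{\|g-\hat g\|_2^2}{2\tau}+\tau\|f\|_2^2.
\end{align*}
We insert the previous bound and \eqref{levels}. The total coefficient of $\|g\|_2^2$ is $(\frac9{16}+\frac18)\tau<\tau$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:sym}
In the setting of Lemma \ref{lem:key}, let the pairs $(p_l,w_l)$ be random, independent and identically distributed. Put $P_l:=f_l^2+g_l^2$. With probability at least $1-\varepsilon$, for all $\|h\|_1\le1$ and $\|u\|_2\le1$,
$$\Big|\frac1m\sum_lf_lg_l-\E f_1g_1\Big|\le\frac\tau m\sum_lP_l+2\tau\E P_1+\frac{C_0}{\tau^3m}\log\frac{2nm}\varepsilon.$$
\end{lemma}
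\begin{proof}
Let $D$ be the additive term in Lemma \ref{lem:key} at level $\varepsilon/4$. Let $\mathcal B$ be the event that some $(h,u)$ satisfies
$$\sum_l(f_lg_l-\tau P_l)>m\E(f_1g_1+2\tau P_1)+2D+\frac9{4\tau}.$$
On $\mathcal B$, fix such a pair, and draw an independent sample, marked by primes. Since $|f_1g_1+\tau P_1|\le\frac32P_1$ and $P_1\le2$, this variable has variance at most $\frac92\E P_1$. By Chebyshev's inequality, with probability at least $1/2$,
$$\sum_l(f_l'g_l'+\tau P_l')\le m\E(f_1g_1+\tau P_1)+3\sqrt{m\E P_1}\le m\E(f_1g_1+2\tau P_1)+\frac9{4\tau}.$$
Therefore
$$\Prob(\mathcal B)\le2\,\Prob\Big(\sup_{h,u}\sum_l\big[f_lg_l-f_l'g_l'-\tau P_l-\tau P_l'\big]>2D\Big).$$
Exchanging the two samples at random positions multiplies $f_lg_l-f'_lg'_l$ by $\xi_l$ and preserves the law. The supremum is then bounded by the sum of two suprema, each of which exceeds $D$ with probability at most $\varepsilon/4$ by Lemma \ref{lem:key}. Thus $\Prob(\mathcal B)\le\varepsilon$. Replacing $u$ by $-u$ gives the absolute value.
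\end{proof}

\begin{theorem}\label{th:ae}
Let Assumption \ref{ass:rows} hold, and fix a non-empty set $J$ and $\delta\in(0,1]$. There is a constant $C$, polynomial in $K/\delta$, such that the following holds for $m\ge C|J|L$. With probability at least $1-\varepsilon$, $A$ satisfies strong $(\frac1{7K},\delta,J)$-AE and $\|A_J\|_2^2\le2K$.
\end{theorem}
\begin{proof}
Let $q:=|J|$ and $\tau:=\delta/(28K)$. Since $q\le n$ and $m/\log(2nm/\varepsilon)$ increases with $m$, we can choose $C$ so that
\begin{equation}\label{msize}
m\ge C_0K^4\tau^{-4}q\log(4nm/\varepsilon).
\end{equation}
Let $a_l$ be the rows of $\sqrt mA$. Apply Lemma \ref{lem:sym} at level $\varepsilon/2$, with $p_l=a_l/K$ and $w_l=(\Sigma^{-1}a_l)_J/(K^2\sqrt q)$, to the vector $h/(K\sqrt q)$. Multiply by $K^4q$ and use \eqref{msize}. For all $\|h\|_1\le K\sqrt q$ and all unit vectors $u$ supported on $J$, with $z:=\Sigma^{-1}u$, we obtain
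\begin{equation}\label{cross}
|(Ah)^\top Az-h^\top u|\le\tau\big(\|Ah\|_2^2+\|Az\|_2^2+2h^\top\Sigma h+2z^\top\Sigma z+1\big).
\end{equation}
By symmetry, the $\ell_1$ and $\ell_2$ operator norms of $\Sigma$ and $\Sigma^{-1}$ are at most $K$. Hence $\|z\|_1\le K\sqrt q$ and $z^\top\Sigma z=z^\top u\le K$. The choice $h=z$ gives $\|Az\|_2^2\le K+\tau(2\|Az\|_2^2+4K+1)$, so $\|Az\|_2^2\le2K$. A second application of Lemma \ref{lem:sym}, with $w_l=(a_l)_J/(K^2\sqrt q)$ and $h=u$, gives $\|Au\|_2^2\le2K$ in the same way.

Let $N(h)^2:=\|Ah\|_2^2+\|h\|_2^2+\|h\|_1^2/q$. If $N(h)=1$, then \eqref{cross} applies, and its right side is at most $7K\tau=\delta/4$. We maximize over $u$ and use homogeneity:
$$\|h_J\|_2\le\sqrt{2K}\,\|Ah\|_2+\frac\delta4N(h)\qquad\text{for all }h\in\R^n.$$
Put $B:=\|h_{\Jc}\|_2^2+\|h_{\Jc}\|_1^2/q$, so that $N(h)^2\le\|Ah\|_2^2+3\|h_J\|_2^2+2B$. Squaring gives $\frac58\|h_J\|_2^2\le(4K+\frac18)\|Ah\|_2^2+\frac{\delta^2}4B$, and thus
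\begin{equation}\label{master}
\|h_J\|_2^2\le7K\|Ah\|_2^2+\frac{\delta^2}2B.
\end{equation}
If $\|h_{\Jc}\|_0\le q/\delta$, then $B\le\frac2\delta\|h_{\Jc}\|_2^2$, which proves \eqref{sae}. If $\|h_{\Jc}\|_1\le q\|h\|_\infty/\delta$, then $B\le\frac2\delta\|h\|_\infty\|h_{\Jc}\|_1$, which proves \eqref{ae}. Otherwise, \eqref{ae} follows directly from $\|h_J\|_2^2\le q\|h\|_\infty^2$.
\end{proof}

\subsection{Sharp condition for MCPS$^2$}
With $v$ as in \eqref{cand}, define
\begin{equation}\label{gamma}
\beta:=\Sigma_{\Sc S}(\Sigma_{SS})^{-1}v,\qquad\Gamma:=\|\beta\|_\infty\le(1-\mu)\,\|(\Sigma_{SS})^{-1}\Sigma_{S\Sc}\|_1.
\end{equation}
In particular, $\Gamma<1$ for all signs if $\Sigma$ satisfies the relaxed irrepresentable condition $\omega>1-\mu$. The random sign model used below is that of \cite{can07}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:box} and \ref{ass:rows} hold. Let the magnitudes $|\xtrue_i|$ be fixed, let $s$ be uniform on $\{-1,1\}^k$, and let $\eta\sim\mathcal N(0,\sigma^2I)$, $\sigma\ge0$, with $A$, $s$, $\eta$ independent. For each $\gamma\in(0,1/8]$, there is a constant $C=C(K,\gamma)$ with the following property. Suppose that
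\begin{itemize}
\item[G1.] $m\ge Ck\log(2n/\varepsilon)$,
\item[G2.] $\la d\ge C\sigma\sqrt{\log(2n/\varepsilon)}$,
\item[G3.] $C\la d\le|\xtrue_i|\le d-C\la d$ for all $i\in S$.
\end{itemize}
Then, with probability at least $1-\varepsilon$, both statements below hold.
\begin{itemize}
\item[(a)] If $\Gamma\le1-\gamma$, then $\xmin$ in \eqref{cand} is the unique global minimizer of $\fun$ on $\D$, and $\si(\xmin)=\si(\xtrue)$.
\item[(b)] If $\Gamma\ge1+\gamma$, then no stationary point $x$ of $\fun$ has $\si(x)=\si(\xtrue)$.
\end{itemize}
\end{theorem}
\begin{proof}
The constants $C_1,C_2,\dots$ depend only on $K$. We discard five events, each of probability at most $\varepsilon/5$. Put $\phi:=1/(7K)$. By G3, $\la\le1/(2C)$, so we may assume $\la\le\phi/2$.

\emph{Step 1: AE.} Let $J:=S\cup\{j\in\Sc:|\beta_j|>1/8\}$. As $\|\beta\|_1\le K^2k$, we have $|J|\le(1+8K^2)k$. The set $J$ is a function of $s$, hence independent of $A$. By G1 and Theorem \ref{th:ae}, outside two events $A$ satisfies both $(\phi,\frac18,S)$-AE and $(\phi,\frac18,J)$-AE. The first property depends only on $A$, and implies $G\succeq\phi I$.

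\emph{Step 2: comparison with $\Sigma$.} Set
$$M:=(G-\la I)^{-1},\qquad M_0:=(\Sigma_{SS}-\la I)^{-1},\qquad\Delta:=A^\top A-\Sigma.$$
Then $\|M\|_2\le2/\phi$. A Neumann series gives $\|M_0\|_\infty\le2K$ and $\|M_0-(\Sigma_{SS})^{-1}\|_\infty\le2\la K^2$. Let $e_j$ be the coordinate vectors, and extend vectors indexed by $S$ with zeros. Define
$$q_j:=-M_0e_j\ \ (j\in S),\qquad q_j:=e_j-M_0\Sigma_{Sj}\ \ (j\in\Sc),\qquad r_j:=M(\Delta q_j)_S.$$
The $q_j$ are deterministic, with $\|q_j\|_1\le3K^2$. The identity $M-M_0=-M\Delta_{SS}M_0$ gives $Me_j=M_0e_j+r_j$ on $S$, and $MA_S^\top A_j=M_0\Sigma_{Sj}+r_j$ on $\Sc$. Hence, by \eqref{cand},
\begin{align}
\xmin_j-\xtrue_j&=-\la d\big[(M_0v)_j+v^\top r_j\big]+\eta^\top A_SMe_j,&&j\in S,\label{onS}\\
c_j&=\la d\big[\Sigma_{jS}M_0v+v^\top r_j\big]+\eta^\top(I-A_SMA_S^\top)A_j,&&j\in\Sc.\label{offS}
\end{align}

\emph{Step 3: error terms.} We use the vector Bernstein inequality \cite[Sec.~8.9]{fou13}. If $Y_l$ are i.i.d.\ and centered, with $\|Y_l\|_2\le B$ and $\|\E Y_lY_l^\top\|_2\le W$, then
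$$\Prob\Big(\Big\|\sum_{l=1}^mY_l\Big\|_2\ge B\sqrt m+t\Big)\le\exp\Big(-\frac{t^2/2}{mW+2B^2\sqrt m+tB/3}\Big).$$
The vector $(\Delta q_j)_S$ is an average of centered copies of $a_S(a^\top q_j)$, for which $B=6K^4\sqrt k$ and $W=9K^7$. Using $m^{1/4}\sqrt L\le\sqrt m+L$ and a union bound, outside a third event we get
\begin{equation}\label{rj}
\|r_j\|_2\le C_1\Big(\sqrt{\frac{k+L}m}+\frac{\sqrt k\,L}m\Big)\qquad\text{for all }j.
\end{equation}
The entries of $v$ are independent, symmetric and bounded by $1$, and $v$ is independent of the $r_j$. By the Hoeffding and Cauchy--Schwarz inequalities, outside a fourth event,
\begin{equation}\label{vr}
|v^\top r_j|\le C_2\sqrt{\min(k,L)}\,\|r_j\|_2\le C_3\Big(\sqrt{\frac{kL}m}+\frac{kL}m\Big)\qquad\text{for all }j.
\end{equation}
Since $G\succeq\phi I$ and $\la\le\phi/2$, we have $\|A_SM\|_2\le2/\sqrt\phi$ and $\|I-A_SMA_S^\top\|_2\le1$. Also $\|A_j\|_2\le K$. Outside a fifth event, all the Gaussian terms in \eqref{onS} and \eqref{offS} are thus at most $C_4\sigma\sqrt L$ in absolute value. Finally, $|\Sigma_{jS}M_0v-\beta_j|\le2\la K^3$. For $C$ large enough, G1--G3 yield
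\begin{equation}\label{close}
\|\xmin-\xtrue\|_\infty\le(2K+1)\la d,\qquad\Big\|\frac{c_{\Sc}}{\la d}-\beta\Big\|_\infty<\gamma.
\end{equation}
Taking $C>2K+1$, G3 shows that $\xmin$ lies in the box and has the signs of $\xtrue$. By construction, $c_i=\la\rho_d'(\xmin_i)$ on $S$.

\emph{Step 4: conclusion.} If $\Gamma\le1-\gamma$, then \eqref{close} gives $\|c_{\Sc}\|_\infty<\la d$, so $\xmin$ is stationary. It also gives $\|c_{\Jc}\|_\infty\le\la d/4$. Theorem \ref{th:det} applies with $\kappa\ge\frac12-\frac18-\frac14>0$, and (a) follows.

Now let $x$ be stationary, with the signs of $\xtrue$. Then $x_S$ satisfies the first-order conditions on $[-d,d]^k$ for the strictly convex function
$$z\mapsto\tfrac12\|y-A_Sz\|_2^2+\la d\,s^\top z-\tfrac\la2\|z\|_2^2.$$
Its unconstrained minimizer $\xmin_S$ lies in the box, so $x=\xmin$. If $\Gamma\ge1+\gamma$, then \eqref{close} gives $\|c_{\Sc}\|_\infty>\la d$, which contradicts stationarity. This proves (b).
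\end{proof}

\begin{remark}\label{rem:relax}
The advantage over Lasso now concerns the global minimizer. Let $a$ consist of independent blocks $(\xi_1,\ \xi_2,\ 0.6\xi_1+0.6\xi_2+\sqrt{0.28}\,\xi_3)$, where the $\xi_i$ are independent signs. Let $S$ consist of the first two indices of $k/2$ blocks. Then $\|\Sigma_{\Sc S}(\Sigma_{SS})^{-1}s\|_\infty=1.2$ with probability $1-2^{-k/2}$, which violates the necessary condition for Lasso in \cite{zha06}. On the other hand, $\Gamma\le1.2(1-\mu)<1$ for every $\mu>1/6$.
\end{remark}

\begin{remark}\label{rem:signs}
The bound G1 does not depend on $\mu$. The upper bound in G3 keeps \eqref{cand} in the box, and it can be met by enlarging $d$ by a factor $1+O(\la)$. The randomness of the signs is used only in \eqref{vr}. For fixed signs, \eqref{rj} and the Cauchy--Schwarz inequality prove the same theorem for $m\ge Ck(k+L)$.
\end{remark}

\subsection{Saturated case}
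If the non-zero entries lie where the penalty is flat, the result holds for all signals on $S$ at once, with no irrepresentable condition. Let $\xo$ be the oracle least squares estimate and $c^\circ$ its correlation vector:
$$\xo_S:=\xtrue_S+A_S^\dagger\eta,\qquad\xo_{\Sc}:=0,\qquad c^\circ:=A^\top(y-A\xo)=A^\top(I-A_SA_S^\dagger)\eta.$$

\begin{corollary}\label{cor:sat}
Let Assumption \ref{ass:rows} hold, and let $m\ge CkL$, with $C$ polynomial in $Kd/b$. With probability at least $1-\varepsilon$, the matrix $A$ has the following property. For every $\la<1/(7K)$, every $\xtrue$ with support $S$, and every $\eta$ such that
$$b\le|\xo_i|\le d\ \ (i\in S),\qquad\|c^\circ\|_\infty\le\frac{\la b^2}{4d},$$
the unique global minimizer of \eqref{prob} is $\xo$.
\end{corollary}
\begin{proof}
We have $c^\circ_i=0=\la\rho_b'(\xo_i)$ on $S$, and $\|c^\circ\|_\infty\le\la b$. Hence $\xo$ is stationary. Apply Theorems \ref{th:ae} and \ref{th:det} with $J=S$ and $\delta=b^2/(8d^2)$.
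\end{proof}

For $\eta=0$, every vector with support $S$ and magnitudes in $[b,d]$ is thus recovered exactly. For $b=d$, this is the setting of \cite[Corollary 1]{cer25}.

\subsection{Discussion}
The order $k\log n$ in G1 is optimal for any estimator, by the standard argument of \cite{wan10}. Take $\Sigma=I$, $k\le\sqrt n$, $\varepsilon=1/2$, magnitudes $d/2$, $\la=1/(2C)$, equality in G2, and a uniformly random support. Given $A$, the information that $y$ carries about $\xtrue$ is at most
$$\frac m2\log\Big(1+\frac{kd^2}{4m\sigma^2}\Big)\le\frac d{4\sigma}\sqrt{mk}=O\big(\sqrt{mk\log n}\big).$$
By Fano's inequality, it must be at least $\frac12\log\binom nk-\log2$. This forces $m=\Omega(k\log n)$.

Next, we show that the hypotheses of earlier results can fail where ours hold. In the Walsh ensemble, $n=2^N$, the columns are indexed by $\mathbb F_2^N$, and $a_j=(-1)^{\langle j,t\rangle}$ with $t$ uniform. Here $\Sigma=I$, $K=1$ and $\Gamma=0$.

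\begin{proposition}\label{pr:walsh}
In the Walsh ensemble, let $k=\sqrt n\to\infty$ and $Ck\log n\le m=o(k\log^2n)$, with $C$ a large absolute constant. With probability tending to one:
\begin{itemize}
\item[(i)] the kernel of $A$ contains a non-zero $o(k)$-sparse vector;
\item[(ii)] for fixed $\alpha>0$, $(\alpha,\phi,S)$-RE can hold only with $\phi=o(1)$;
\item[(iii)] $(\omega,S)$-IRR can hold only with $\omega=o(1)$;
\item[(iv)] if $\eta=0$ and $\mu=1$, then $\fun$ has a stationary point with $k+o(k)$ non-zero entries and the wrong support.
\end{itemize}
\end{proposition}
\begin{proof}
We use \cite[Theorem 3.1 and its proof]{bla19}. Let $r=2^\ell$, with $\min(\ell,N-\ell)\ge12\log_2N$. Keep each Walsh row independently, with an expected total of $c_0r\ell(N-\ell)$ rows, for a small constant $c_0>0$. Then, with probability $1-o(1)$, the kernel contains the indicator $\mathbf 1_H$ of a subspace $H$ of size $r$. We can choose $n^{1/4}\le r=o(k)$ so that the expected total exceeds $2m$. With probability $1-o(1)$ at least $m$ rows are kept, and they can be coupled to contain the rows of $A$. This proves (i).

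Let $w$ be supported on $S\setminus H$, with entries of equal magnitude and $\|w\|_1=r/\alpha$. The columns of $A$ have unit norm, so averaging over the signs of $w$ gives a choice with $\|Aw\|_2\le\|w\|_2$. The vector $h=\mathbf 1_H+w$ lies in the RE cone, and $\|Ah\|_2^2/\|h\|_2^2\le r/(\alpha^2(k-r))$. This proves (ii).

The non-zero eigenvalues of $AA^\top$ are at least $n/m$, so $\|A^\top A_i\|_2^2\ge n/m$ for each $i$. By Theorem \ref{th:ae}, $\|G\|_2\le2$ with probability $1-o(1)$. Then $\sum_{j\in\Sc}\|A_S^\top A_j\|_2^2\ge k(n/m-2)$, and some $z=A_S^\top A_j$, $j\in\Sc$, has $\|z\|_2^2\ge k/(2m)$. Hoeffding's inequality over all pairs of columns gives $\|z\|_\infty=O(\sqrt{\log n/m})$. Hence
$$\|A_S^\dagger A_j\|_1\ge z^\top G^{-1}z/\|z\|_\infty=\Omega\big(k/\sqrt{m\log n}\big)\to\infty,$$
which proves (iii).

Since $n/r>k$, some coset $H'$ of $H$ misses $S$, and $A\mathbf 1_{H'}=0$. The point $\xtrue+d\mathbf 1_{H'}$ has zero residual and entries in $\{0,\pm d\}$, so it is stationary. This proves (iv).
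\end{proof}

By (iii), \cite[Theorem 1]{cer25} does not apply here for any fixed $\mu<1$. By (i) and (ii), sparse and restricted eigenvalues are not bounded away from zero. By (iv), uniqueness of the sparse stationary point, which is the route taken in \cite{zha12,loh17}, is false in this regime.

Our results have limits. The constants are large, and we do not claim a better order than $\ell_1$ minimization for the recovery of one fixed vector. The support must be fixed in advance, which is unavoidable by (i).

\section{Algorithm}\label{sec:alg}
By Proposition \ref{pr:walsh}(iv), a sparse stationary point need not be the global minimizer. We therefore alternate two convex programs. The first is a weighted Lasso, as in multi-stage convex relaxation \cite{zha10b}, and it finds missing indices. The second removes wrong indices. It is the perspective semidefinite relaxation of \cite{don15}, with a box constraint, on a working set $T$:
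\begin{equation}\label{sdp}
\begin{split}
\min_{x,X,z}\ &\frac12\|y\|_2^2-y^\top Ax+\frac12\tr(A^\top AX)+\frac{\phi b^2}4\sum_iz_i\\
\text{s.t. }\ &X\succeq xx^\top,\quad x_i^2\le z_iX_{ii},\quad X_{ii}\le d^2z_i,\quad0\le z_i\le1,\quad z_{\bar T}=0.
\end{split}
\end{equation}

\begin{algorithm}
\caption{Support selection with parameters $b,d,\phi,\delta$}\label{alg}
\begin{algorithmic}[1]
\STATE $U=\emptyset$
\FOR{$t=1,\dots,\lfloor\log_2n\rfloor+1$}
\STATE Compute a minimizer $x\in\D$ of $\frac12\|y-Ax\|_2^2+2\delta\phi d\,\|x_{\bar U}\|_1$
\STATE $T=\{i:|x_i|>b/2\}$
\STATE Solve \eqref{sdp} and set $U=\{i:z_i>1/2\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:alg}
Let $A$ satisfy strong $(\phi,\delta,S)$-AE, with $\|A_S\|_2^2\le\Lambda$ and $\delta\le\phi b^2/(256\Lambda d^2)$. Suppose that $b\le|\xo_i|\le d$ on $S$ and $\|c^\circ\|_\infty\le\delta\phi d$. Then $U=S$ from iteration $\lfloor\log_2k\rfloor+1$ onwards.
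\end{proposition}
\begin{proof}
Let $e:=|U\triangle S|$, which is initially $k$. It suffices to show that an iteration that starts with $e\le k$ ends with at most $e/2$ errors. Note that $c^\circ_S=0$ and $\Lambda\ge\phi$.

For the weighted Lasso, let $h:=x-\xo$ and $\nu:=\delta\phi d$. We have $\|x_{\bar U}\|_1-\|\xo_{\bar U}\|_1\ge\|h_{\Sc}\|_1-de$. Comparing the costs of $x$ and $\xo$ gives
$$\tfrac12\|Ah\|_2^2+\nu\|h_{\Sc}\|_1\le2\nu de.$$
By \eqref{ae} and $\|h\|_\infty\le2d$, we get $\|h_S\|_2^2\le4\delta d^2e$. Moreover, $|h_i|\ge|\xo_i|/2$ on $S\setminus T$. Hence
\begin{equation}\label{stepone}
E:=\|\xo_{S\setminus T}\|_2^2\le16\delta d^2e,\qquad|T\setminus S|\le4de/b\le k/\delta.
\end{equation}

Now let $(x,X,z)$ solve \eqref{sdp}. Put $h:=x-\xo$, $H:=X-xx^\top+hh^\top\succeq0$, and
$$Y:=\sum_{i\in S}(1-z_i),\qquad Z:=\sum_{j\in\Sc}z_j.$$
We compare with the feasible point given by the restriction of $\xo$ to $T$, its outer product, and $z=\mathbf 1_{S\cap T}$. This gives
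\begin{equation}\label{steptwo}
\frac12\tr(A^\top AH)-h^\top c^\circ+\frac{\phi b^2}4(Z-Y)\le\frac\Lambda2E.
\end{equation}
For $j\in\Sc$, the constraints imply $H_{jj}\le d^2z_j$ and $|h_j|\le dz_j$. Thus $h^\top c^\circ\le\delta\phi d^2Z$. For $i\in S$, they imply $2x_i\xo_i\le X_{ii}+z_i(\xo_i)^2$, so $H_{ii}\ge(1-z_i)b^2$. The matrix $H$ is a sum of outer products of vectors supported on $S\cup T$. By \eqref{stepone}, inequality \eqref{sae} applies to each of them, whence
$$b^2Y\le\sum_{i\in S}H_{ii}\le\phi^{-1}\tr(A^\top AH)+\delta d^2Z.$$
Substituting in \eqref{steptwo}, we find
$$\frac{\phi b^2}4Y+\Big(\frac{\phi b^2}4-\frac32\delta\phi d^2\Big)Z\le\frac\Lambda2E.$$
Since $\delta\le b^2/(12d^2)$, it follows that $Y+Z\le4\Lambda E/(\phi b^2)$. The new set $U$ has at most $2(Y+Z)\le128\Lambda\delta d^2e/(\phi b^2)\le e/2$ errors.
\end{proof}

In the setting of Theorem \ref{th:main}, suppose that a lower bound $\mu_0>0$ on $\mu$ is known. Take $b=\mu_0d/2$, $\phi=1/(7K)$, $\Lambda=2K$ and the largest admissible $\delta$. If $C$ is also allowed to depend on $\mu_0$, then Theorem \ref{th:ae} and Gaussian tail bounds on $A_S^\dagger\eta$ and $c^\circ$ give the hypotheses of Proposition \ref{pr:alg} with probability at least $1-\varepsilon$. Once $S$ is found, the global minimizer in case (a) is obtained by minimizing $\fun$ on the coordinates in $S$. This last problem is strictly convex, because $G\succ\la I$.

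\section{Conclusions}\label{sec:con}
For independent bounded measurements and random signs, the relaxed irrepresentable condition determines whether the global minimizer of MCPS$^2$ has the right support and signs. This holds with the optimal order of $k\log n$ measurements, where sparse eigenvalues may vanish and spurious stationary points may exist. Two questions remain: which ensembles allow fixed signs in Theorem \ref{th:main} at the same order, and whether the dependence on $d/b$ in Corollary \ref{cor:sat} can be removed.

\end{document}
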